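\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Average partial effect estimation beyond the product rate\\ when the error score is rough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bias of a doubly robust estimator of the average partial effect is a product of two nuisance errors. We show that when the predictor of interest follows a location--scale model, this rate can be beaten by a polynomial factor although the response model is nonparametric. The reason is that confounding bias inherits the roughness of the score of the errors, whereas a smooth effect does not.

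We consider bounded responses and sub-Gaussian errors whose score has H\"older smoothness $s\geq1$. The regression function and its fit have smoothness $\alpha\geq s+2$ in the predictor of interest, and may depend arbitrarily on the other predictors. Let the regression fit have $L^1$ error $\delta_f$, and let the location and scale fits have uniform errors $\delta_m=n^{-a}$ and $\delta_\sigma\leq\delta_m$. For almost every error density, in the sense of prevalence, the minimax rate is
\[
n^{-1/2}+\delta_f\delta_\sigma+\min\big\{\delta_f\delta_m,\ \delta_m^{\alpha-s}+n^{-(\alpha-s)/(2\alpha)}\big\},
\]
up to an arbitrarily small power of $n$. The estimator does not know the density. The lower bound holds for every density in the class, even a known one. In particular, in a location model with an infinitely smooth effect, any polynomial rate for the location fit gives a nearly parametric rate for almost every error density, with no regression fit at all. Infinitely smooth scores, such as the Gaussian one, lie in the exceptional set. We also give bounds under $L^k$ guarantees on the location fit.
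\end{abstract}

\section{Introduction}

Let $Y$ be a response, $X\in\R$ a continuous predictor, and $Z$ a collection of further predictors of any type. With $f(x,z):=\E(Y\mid X=x,Z=z)$, the average partial effect
\[
\theta:=\E\Big[\frac{\partial}{\partial x}f(X,Z)\Big]
\]
summarises the contribution of $X$ without ruling out curvature or interactions \cite{Stoker,NS}. Its influence function involves both $f$ and the conditional score of $X$ given $Z$, and the latter is hard to estimate. Klyne and Shah \cite{KS} address this through the location--scale model
\begin{equation}\label{eq:ls}
X=m(Z)+\sigma(Z)\varepsilon,\qquad \varepsilon\text{ independent of }Z.
\end{equation}
When $\varepsilon$ has a Lipschitz score, they reduce estimation of the conditional score to estimation of $m$, of $\sigma$, and of a univariate score. Their estimator is asymptotically normal provided, in particular, that the product of the resulting error and the error in estimating $f$ is $o(n^{-1/2})$.

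Such product conditions are the main restriction on double machine learning \cite{DML}, since they fail when both regressions converge slowly. With no structure beyond the accuracy of the fits, the product rate is optimal for many functionals, including weighted average derivatives \cite{BKW,JS}. But \eqref{eq:ls} is additional structure, and in \cite{KS} it serves only to estimate the score. We ask whether it can also overcome the product rate.

There is a precedent in the partially linear model $f(x,z)=\theta x+g(z)$. There, Mackey, Syrgkanis and Zadik \cite{MSZ} construct second-order orthogonal moments when $X-m(Z)$ is non-Gaussian. Jin, Mackey and Syrgkanis \cite{JMS}, whose work is the closest to ours, obtain robustness of order $r$ when the errors are independent of $Z$ and have a non-zero cumulant of order $r+1$. They also show that the product rate is essentially optimal for Gaussian errors. These constructions use the fact that the effect of $X$ is linear and the same for everyone. Other recent improvements on the product rate work with the hypothesis class of the learner and not only with its output \cite{GYCF,Gu}.

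For nonparametric $f$, non-Gaussianity is not enough. To see why, consider a location model with fit $\hat m$, and write the residual as $R=\varepsilon+U$, where $U=m(Z)-\hat m(Z)$ is small. Suppose that $X$ has no effect, so that $f(x,z)=g(z)$. If $\rho$ is the score of $\varepsilon$, a first-order expansion in the spirit of Tweedie's formula \cite{Efron} suggests that
\begin{equation}\label{eq:heuristic}
\E(Y\mid R=x)\approx \E g(Z)-\mathrm{Cov}\{g(Z),U\}\,\rho(x).
\end{equation}
The confounding left by $\hat m$ thus looks like an effect with the shape of the score. If the model for $f$ allows that shape, the two cannot be separated, whatever the cumulants of $\varepsilon$. If the score is rougher than any permitted effect, however, then the confounding leaves a recognisable trace and can be estimated.

\subsection{Contributions and organisation of the paper}

We turn this observation into upper and lower bounds, stated in Section~\ref{sec:rates}. The relevant quantity is the gap $\alpha-s$ between the smoothness of $x\mapsto f(x,z)$ and that of the score. Under the regularity conditions given there, the product rate is optimal at every error density when the gap is at most one. When the gap exceeds one, the product rate can be beaten at almost every error density, provided the fits of $m$ and $f$ converge slowly and the scale is known more accurately than the location. For a gap of at least two and uniform guarantees on the location and scale fits, we determine the minimax exponent.

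Section~\ref{sec:rough} gives a deterministic roughness condition and shows that almost every density satisfies it. Section~\ref{sec:est} constructs the estimator, which adds derivatives of an estimated score to a doubly robust estimator. The coefficients of these derivatives are functions, found by solving small linear systems along the range of the residuals. Section~\ref{sec:disc} discusses limitations. Proofs are in the appendix.

Several ingredients have antecedents. Confounding has been identified from the shape of a control function \cite{Heckman}, from bunching in the distribution of the treatment \cite{Bunch}, and from a separation of spatial scales \cite{Paciorek}. Our roughness condition is related to the self-similarity conditions used for adaptive confidence bands \cite{GN}. The lower bounds hide a confounder in the fine structure of $Z$, a device familiar from \cite{RR,SP}.

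\subsection{Notation}

A prime denotes differentiation in $x$. We write $\|\cdot\|_k$ for the $L^k$ norm of a random variable and $\|\cdot\|$ for the Euclidean or operator norm. For $b>0$, the norm $\|g\|_{C^b(I)}$ is the sum of the supremum norms on $I$ of $g,\ldots,g^{(\lceil b\rceil-1)}$ and the H\"older constant of order $b-\lceil b\rceil+1$ of the last of these. We omit $I$ when $I=\R$. A number is dyadic if it equals $2^{-i}$ for an integer $i\geq0$.

\section{Minimax rates in location--scale models}\label{sec:rates}

\subsection{Setting}

Fix $s\geq1$, $\alpha\geq2$, $L\geq2$ and $k\in[2,\infty]$. Put $\beta:=s+1$ and define $k'$ by $1/k+1/k'=1$. Let $\cD_s(L)$ be the set of positive, mean-zero densities $p$ on $\R$ which, with their scores $\rho:=(\log p)'$, satisfy
\[
\int e^{x^2/L}p(x)\,dx\leq L,\qquad |\rho(0)|\leq L,\qquad \sup_x\|\rho(x+\cdot)-\rho(x)\|_{C^s([-1,1])}\leq L.
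\]
Let $\cD_s$ be the union of these sets over $L$. Thus $\cD_1$ consists of the centred sub-Gaussian densities with Lipschitz score.

As in \cite{BKW}, we regard the fits $\hat m,\hat\sigma,\hat f$ as fixed functions, available to the estimator together with $n$ i.i.d.\ copies of $(Y,X,Z)$. Our bounds are uniform over the fits, so they apply conditionally to fits trained on independent data. Let
\[
\delta_m=n^{-a}\ \text{ for a fixed }a>0,\qquad 0\leq\delta_\sigma\leq\delta_m,\qquad 0\leq\delta_f\leq1,
\]
where $\delta_\sigma$ and $\delta_f$ may depend on $n$. For $p\in\cD_s$, let $\cM_n(p)$ be the set of configurations, each consisting of a distribution and three fits, such that the following hold.
\begin{enumerate}[label=(\roman*)]
\item Model \eqref{eq:ls} holds, $\varepsilon$ has density $p$, and $|Y|\leq L$.
\item For all $z$, we have $\|f(\cdot,z)\|_{C^\alpha}\leq L$, $\|\hat f(\cdot,z)\|_{C^\alpha}\leq L$ and $L^{-1}\leq\hat\sigma(z)\leq L$.
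\item With $U:=\{m(Z)-\hat m(Z)\}/\hat\sigma(Z)$ and $S:=\sigma(Z)/\hat\sigma(Z)$,
\[
|U|\leq L,\qquad \|U\|_k\leq\delta_m,\qquad |S-1|\leq\delta_\sigma,\qquad \|f(X,Z)-\hat f(X,Z)\|_{k'}\leq L\delta_f.
\]
\end{enumerate}
Only measurability is required in $z$. The location model corresponds to $\sigma=\hat\sigma=1$ and $\delta_\sigma=0$. Condition (ii) asks that any smoothing of $\hat f$ has already been done. The choice $\hat f=0$ with $\delta_f=1$ is always available.

To define `almost every density', fix $\psi\in C_c^\infty(0,1)$ with $\psi(t)=\exp(e^t)$ on $[1/3,2/3]$, and let
\begin{equation}\label{eq:W}
W(x):=\sum_{i\geq1}i^{-2}2^{-i\beta}\sum_{|l|\leq4^i}\xi_{il}\,\psi(2^ix-l),
\end{equation}
where the $\xi_{il}$ are independent and uniform on $[-1,1]$. Level $i$ has $C^\beta$ norm $O(i^{-2})$, so the law of $W$ is carried by a compact subset of $C^\beta$. For $p_0\in\cD_s$, let $p_W\in\cD_s$ be the density obtained by normalising and centring $p_0e^W$. A property holds for \emph{almost every} $p\in\cD_s$ if, for \emph{every} $p_0\in\cD_s$, it holds for $p_W$ with probability one. This is prevalence \cite{HSY}, applied to the log-density. Our proofs are unchanged if $W$ is multiplied by an arbitrarily small positive constant.

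\subsection{Upper and lower bounds}

Define
\[
\gamma:=\max(\alpha-s,1),\qquad \gamma_k:=\frac{\gamma}{1+(\gamma-1)/k},\qquad \kappa:=\alpha+\max(\alpha,s+2).
\]
Note that $\gamma_\infty=\gamma$, and that $\kappa=2\alpha$ when $\alpha\geq s+2$.

\begin{theorem}\label{thm:upper}
Let
\[
\overline r_n:=n^{-1/2}+\delta_f\delta_\sigma+\min\big\{\delta_f\delta_m,\ \delta_m^{\gamma_k}+n^{-\gamma/\kappa}\big\}.
\]
For every $\zeta>0$ there is an estimator $\hat\theta$, whose tuning depends on $(s,\alpha,k,a,\delta_f,\zeta)$ but not on $p$ or $L$, such that for almost every $p\in\cD_s$,
\[
\lim_{n\to\infty}\ \sup_{\cM_n(p)}\pr\big(|\hat\theta-\theta|>n^{\zeta}\,\overline r_n\big)=0.
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let
\[
\underline r_n:=n^{-1/2}+\delta_f\delta_\sigma+\min\big\{\delta_f\delta_m,\ \delta_m^{\min(k,\gamma)}+n^{-\gamma/(2\alpha)}\big\}.
\]
For every $p\in\cD_s$ there is $c>0$ such that, for all large $n$,
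\[
\inf_{\hat\theta}\ \sup_{\cM_n(p)}\pr\big(|\hat\theta-\theta|\geq c\,\underline r_n\big)\geq\frac13.
\]
The infimum includes estimators that know $p$. The bound already holds with $Z$ uniform on $[0,1]$, $\hat m=\hat f=0$ and $\hat\sigma=1$.
\end{theorem}

Comparing the two rates gives our main result.

\begin{corollary}\label{cor:sharp}
Let $k=\infty$ and $\alpha\geq s+2$. For almost every $p\in\cD_s$, whether or not $p$ is known, the minimax rate over $\cM_n(p)$ is
\[
n^{-1/2}+\delta_f\delta_\sigma+\min\big\{\delta_f\delta_m,\ \delta_m^{\alpha-s}+n^{-(\alpha-s)/(2\alpha)}\big\},
\]
up to a factor $n^\zeta$ for arbitrarily small $\zeta>0$.
\end{corollary}

For example, take a location model with $s=1$, $\alpha=5$, $\delta_m=n^{-1/10}$ and $\hat f=0$. The product rate is $n^{-1/10}$, while the minimax rate is $n^{-2/5}$. As $\alpha\to\infty$ we have $\gamma_k\to k$ and $\gamma/\kappa\to1/2$, so applying Theorem~\ref{thm:upper} with a large $\alpha$ gives the following.

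\begin{corollary}\label{cor:smooth}
Consider the location model with $Y$ bounded. Suppose that each $x$-derivative of $f$ is bounded uniformly in $(x,z)$, that $m-\hat m$ is uniformly bounded, and that $\|m(Z)-\hat m(Z)\|_k\leq n^{-a}$. Assume $a>0$ if $k=\infty$, and $a\geq1/(2k)$ otherwise. For every $\zeta>0$ there is an estimator, using only the pairs $(Y_i,X_i-\hat m(Z_i))$, such that for almost every $p\in\cD_s$,
\[
\hat\theta-\theta=O_P(n^{-1/2+\zeta}).
\]
\end{corollary}

With $k=2$, a mean squared error of $n^{-1/2}$ in the single regression of $X$ on $Z$ therefore suffices for a nearly parametric rate. With $k=\infty$, the dimension of $Z$ drops out of the exponent. Indeed, if $Z$ has a density bounded below on $[0,1]^d$ and $m$ is H\"older of any positive order, then a regressogram converges uniformly at some polynomial rate. Also, since $Z$ enters only through $\hat m$, it may contain unobserved confounders, as long as the assumed bounds on $m-\hat m$ hold.

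Theorem~\ref{thm:lower} places three limits on this phenomenon, each valid at every $p\in\cD_s$.
\begin{itemize}
\item If $\alpha\leq s+1$, then $\underline r_n\geq\delta_f\delta_m$. This covers the smoothness orders $\alpha=2$, $s=1$ used in \cite{KS}. It also covers Gaussian errors for every $\alpha$, since these belong to every $\cD_s$. The exceptional set in Theorem~\ref{thm:upper} thus cannot be removed.
\item If $\delta_\sigma$ is of the same order as $\delta_m$, then $\underline r_n$ is again at least of order $\delta_f\delta_m$.
\item Since $\gamma<\alpha$, a rate of exactly $n^{-1/2}$ always requires $\delta_f\delta_m=O(n^{-1/2})$. Roughness lowers the cost of violating the product condition, but does not remove it entirely.
\end{itemize}

\section{Rough scores}\label{sec:rough}

Continuing the expansion \eqref{eq:heuristic} produces derivatives of $p$ multiplied by smooth functions, and on a short interval these functions are close to polynomials. We therefore ask that $p$ be far from solving any linear differential equation with polynomial coefficients on such an interval. As $p$ has few derivatives, we state this in weak form.

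Let $\Phi$ be a finite vector of smooth, compactly supported functions. For a finite array $c=(c_{jl})_{j,l\geq0}$, viewed as a vector, put
\[
\cL_c\Phi(t):=\sum_{j,l}c_{jl}\,t^l\,\Phi^{(j)}(t).
\]
When the entries of $\Phi$ lie in $C_c^\infty(-1,1)$, we call $p$ \emph{$(\Phi,J,\eta,h_0)$-rough} if
\begin{equation}\label{eq:rough}
\Big\|\int\cL_c\Phi(t)\,p(x+ht)\,dt\Big\|\geq h^{\beta+\eta}\,p(x)\,\|c\|
\end{equation}
for all $c=(c_{jl})_{0\leq j,l\leq J}$, all dyadic $h\leq h_0$ and all $|x|\leq\log(1/h)$. If $J\geq\beta$, then taking $\cL_c\Phi=\Phi^{(J)}$ makes the left-hand side $O(h^\beta)$ at each fixed $x$, for every $p\in\cD_s$. So \eqref{eq:rough} says that $p$ is nearly as rough as its class permits.

\begin{proposition}\label{prop:generic}
For every $s\geq1$, $J\in\mathbb N$ and $\eta\in(0,1)$ there is a vector $\Phi$, depending only on $(s,J,\eta)$, such that almost every $p\in\cD_s$ is $(\Phi,J,\eta,h_0)$-rough for some $h_0>0$.
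\end{proposition}

\section{The estimator}\label{sec:est}

Define the scaled residuals and the scaled regression error by
\[
R:=\frac{X-\hat m(Z)}{\hat\sigma(Z)}=U+S\varepsilon,\qquad
\tilde Y:=\frac{Y-\hat f(X,Z)}{\hat\sigma(Z)},\qquad
G(x,z):=\frac{(f-\hat f)(\hat m(z)+\hat\sigma(z)x,\,z)}{\hat\sigma(z)}.
\]
Then $\E(\tilde Y\mid R,Z)=G(R,Z)$ and $\theta=\E\hat f'(X,Z)+\vartheta$, where $\vartheta:=\E G'(R,Z)$. Lemma~\ref{lem:expansion} in the appendix provides functions $g_0,\ldots,g_r$ of one variable such that, for test functions $\varphi$,
\begin{equation}\label{eq:moments}
\E[\tilde Y\varphi(R)]\approx\sum_{j=0}^r\E[g_j(R)\varphi^{(j)}(R)],\qquad \vartheta\approx\E g_0'(R).
\end{equation}
Here $g_0$ carries the effect and $g_1,\ldots,g_r$ carry the confounding. The expectations involve only the law of the observable pair $(\tilde Y,R)$, so no estimate of $p$ itself is needed. Roughness makes the first relation locally invertible.

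\subsection{Construction}

The tuning parameters are a bandwidth $h$, an order $r$, a degree $q$ and a vector $\Phi$. Put $T:=(\log n)^{2/3}$. For integers $\nu$ with $|\nu h|\leq T$, define
\[
x_\nu:=\nu h,\qquad t_\nu(x):=(x-x_\nu)/h,\qquad I_\nu:=(x_\nu-h,x_\nu+h).
\]
Fix a non-negative $\chi\in C_c^\infty(-1,1)$ whose integer translates sum to one, and set $\chi_\nu:=\chi\circ t_\nu$. Take three disjoint subsamples of size $\lfloor n/3\rfloor$, with empirical means $\hat\E_1,\hat\E_2,\hat\E_3$.

\begin{enumerate}
\item \emph{Score estimation.} Let $\hat\rho_\nu$ be $-\hat\E_1\chi_\nu'(R)/\hat\E_1\chi_\nu(R)$, clipped to $[-\log n,\log n]$ and set to zero if the denominator vanishes. Put $\hat\rho:=\sum_\nu\hat\rho_\nu\chi_\nu$.
\item \emph{Local moment equations.} Among arrays $c=(c_{jl})_{j\leq r,\,l\leq q}$ with $\|c\|\leq\log n$, let $\hat c_\nu$ be the least-norm minimiser of
\[
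\big\|\hat\E_2\big[\tilde Y\,\Phi(t_\nu(R))-\cL_c\Phi(t_\nu(R))\big]\big\|.
\]
Put $\hat g_j:=h^j\sum_\nu\chi_\nu\sum_{l}\hat c_{\nu,jl}\,t_\nu^l$.
\item \emph{Averaging.} Output $\hat\theta:=\hat\E_3\Psi$, where
\begin{equation}\label{eq:Psi}
\Psi:=\hat f'(X,Z)+\hat g_0'(R)-\hat\rho(R)\{\tilde Y-\hat g_0(R)\}+\sum_{j=1}^r\hat g_j(R)\,\hat\rho^{(j)}(R).
\end{equation}
\end{enumerate}
For $r=0$ this is a doubly robust estimator of the form used in \cite{KS}, with the regression fit updated by a univariate regression on $R$. We use that case only for the product branch of the rate. The improvement comes from taking $r\geq1$.

\subsection{Theoretical results}

The next result makes no reference to prevalence, and is uniform over the error density.

\begin{theorem}\label{thm:uniform}
Each of the following bounds holds with probability tending to one, uniformly over $\cM_n(p)$ and over the stated densities $p$.
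\begin{enumerate}[label=(\alph*)]
\item Take $r=0$, $q=1$, $\Phi(t)=\chi(t)(1,t)^\top$ and the dyadic $h\in[n^{-1/5},2n^{-1/5})$. For $p\in\cD_s(L)$,
\[
|\hat\theta-\theta|\leq n^{o(1)}\big(n^{-1/2}+\delta_f\delta_m\big).
\]
\item Let $\alpha>s+1$ and $0<\eta<\min\{1,(\gamma-1)/2\}$. Take $q=\lceil\alpha\rceil-1$, $r=\lceil\alpha/\eta\rceil$, and the smallest dyadic $h$ such that
\begin{equation}\label{eq:h}
h^\kappa\geq n^{-1}\qquad\text{and}\qquad h^{1+\eta+(\gamma-1)/k}\geq\delta_m.
\end{equation}
Fix $\Phi$ and $h_0$. For $(\Phi,3r,\eta,h_0)$-rough $p\in\cD_s(L)$,
\[
|\hat\theta-\theta|\leq n^{o(1)}\big(h^{\gamma-4\eta}+\delta_f\delta_\sigma\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If the minimum in $\overline r_n$ is attained by $\delta_f\delta_m$, use (a). This is always the case when $\alpha\leq s+1$. Otherwise choose $\eta$ so small that $h^{\gamma-4\eta}\leq n^{\zeta/2}(\delta_m^{\gamma_k}+n^{-\gamma/\kappa})$ for large $n$. Take $\Phi$ from Proposition~\ref{prop:generic} with $J=3r$, and use (b). In both cases, enlarge $L$ if necessary so that $p\in\cD_s(L)$.
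\end{proof}

\section{Discussion}\label{sec:disc}

A rough score is harder to estimate than a smooth one, yet it can make the average partial effect much easier to estimate. When the effect is sufficiently smoother than the score, the error densities that force the product rate in a location model form a negligible set. That set does contain the usual smooth parametric densities, so prevalence should not be read as a statement about how often roughness occurs in applications. Our results are asymptotic, the constants grow as $\zeta$ decreases, and we make no claim about finite-sample performance. The tuning is not adaptive. The interval $\hat\theta\pm n^\zeta\overline r_n$ has coverage tending to one, but we have not derived a limiting distribution.

Our bounds leave three cases open. For finite $k$ and $\alpha>s+1$, the exponents $\gamma_k$ and $\min(k,\gamma)$ differ, although they agree in the limit $\alpha\to\infty$. For $s+1<\alpha<s+2$, the terms $n^{-\gamma/\kappa}$ and $n^{-\gamma/(2\alpha)}$ differ. Finally, we have not determined the rate when the scale fit is much less accurate than the location fit.

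\appendix

\section{Proof of Proposition~\ref{prop:generic}}

\emph{The test functions.} No non-zero linear differential operator with polynomial coefficients annihilates $\psi$. Indeed, on $[1/3,2/3]$ the ratio $\psi^{(j)}/\psi$ is a monic polynomial of degree $j$ in $e^t$, and $t$ and $e^t$ are algebraically independent. By integration by parts, for each unit vector $c$ and each $y\in[0,1]$ there is therefore $\varphi\in C_c^\infty(0,2)$ with $\int\cL_c\varphi(t)\psi(t-y)\,dt\neq0$. This remains true in a neighbourhood of $(c,y)$. By compactness, there is a finite vector $\Phi_0$ of such functions with
\begin{equation}\label{eq:Phi0}
\inf_{\|c\|=1}\ \inf_{y\in[0,1]}\Big\|\int\cL_c\Phi_0(t)\,\psi(t-y)\,dt\Big\|>0.
\end{equation}
Let $d:=(J+1)^2$, and let $N$ be a power of two with $\eta N/2\geq(\beta+1)d+1$. Divide $(-1,1)$ into $N$ windows of length $2/N$ with left endpoints $t_1,\ldots,t_N$. Let $\Phi$ consist of the $N$ blocks $\Phi_i(t):=\Phi_0(N(t-t_i))$.

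\emph{A small-ball bound.} Fix $p_0\in\cD_s$ and write $p:=p_0e^W$. Normalisation does not affect \eqref{eq:rough}, and we deal with centring at the end. Constants below are deterministic and may depend on $p_0$ and $\Phi$. Define
\[
\Gamma(x,h)c:=\int\cL_c\Phi(t)\,\frac{p(x+ht)}{p(x)}\,dt.
\]
Fix a small dyadic $h$, a point $x$ with $|x|\leq2\log(1/h)$, and a unit vector $c$. Define $i_0$ by $2^{-i_0}=h/N$. The image of the $i$th window under $t\mapsto x+ht$ has length $2\cdot2^{-i_0}$, so it contains the support of one of the level-$i_0$ terms of \eqref{eq:W}. As a function of $t$, that term is $A\xi_i\psi_i(t)$, where
\[
\psi_i(t)=\psi(N(t-t_i)-y_i),\qquad y_i\in[0,1],\qquad A=i_0^{-2}2^{-i_0\beta}\asymp \frac{h^\beta}{\log^2(1/h)}.
\]
Condition on all coefficients other than $\xi_1,\ldots,\xi_N$, and let $p_1$ be $p$ with these $N$ terms removed. Since $p_1(x+ht)/p_1(x)=1+O(h\log(1/h))$ and $\beta\geq2$,
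\[
\frac{p(x+ht)}{p_1(x)}=\frac{p_1(x+ht)}{p_1(x)}+A\sum_{i=1}^N\xi_i\psi_i(t)+O(h^{\beta+1}),\qquad |t|\leq1.
\]
Also $p(x)/p_1(x)=1+o(1)$. Hence $\|\Gamma(x,h)c\|\leq2h^{\beta+\eta}$ implies that
\[
\|v_i+A\xi_iu_i\|\leq Ch^{\beta+\eta}\quad\text{for all }i\leq N,\qquad\text{where } u_i:=\int\cL_c\Phi_i(t)\psi_i(t)\,dt,
\]
and the vectors $v_i$ are fixed by the conditioning. An affine change of variable acts invertibly on $c$, so \eqref{eq:Phi0} bounds $\|u_i\|$ away from zero. Each $\xi_i$ is thus confined to an interval of length at most $Ch^\eta\log^2(1/h)\leq h^{\eta/2}$. By independence,
\[
\pr\big(\|\Gamma(x,h)c\|\leq2h^{\beta+\eta}\big)\leq h^{\eta N/2}.
\]

\emph{Uniformity.} As the score of $p$ is Lipschitz, the map $(x,c)\mapsto\Gamma(x,h)c$ is $C$-Lipschitz on the set under consideration. This set has an $h^{\beta+1}$-net with at most $C\log(1/h)h^{-(\beta+1)d}$ points. By a union bound, outside an event of probability $Ch\log(1/h)$ we have
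\[
\|\Gamma(x,h)c\|\geq2h^{\beta+\eta}-Ch^{\beta+1}\geq h^{\beta+\eta}
\]
for all $|x|\leq2\log(1/h)$ and all unit $c$. These probabilities are summable over dyadic $h$, so by the Borel--Cantelli lemma the bound almost surely holds for all small dyadic $h$. Centring translates $p$ by a constant, so \eqref{eq:rough} holds for $p_W$ on $|x|\leq\log(1/h)$ once $h$ is small. \qed

\section{Proof of Theorem~\ref{thm:uniform}}

Throughout, $n$ is large, and $c_0,C$ denote positive constants that are uniform over the classes in the theorem. We write $A\lesssim B$ for $A\leq Ce^{CT}B$, noting that $\log n\lesssim1$ and $e^{CT}=n^{o(1)}$. In both parts, $n^{-1/5}\leq h\leq n^{-c_0}$; in (b) the first inequality follows from $\kappa>2s+3\geq5$.

Let $\cX_n:=[-T-2,T+2]$. Let $\bar p$ and $\bar\rho$ be the density and score of $R$, and put $\pi_\nu:=\pr(R\in I_\nu)$. The number of cells $I_\nu$ is $\lesssim1/h$, and each point lies in at most two of them. Define matrices $M_\nu$ by $M_\nu c:=\E\,\cL_c\Phi(t_\nu(R))$, for $c=(c_{jl})_{j\leq r,l\leq q}$.

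Here and in Appendix~\ref{app:lower}, $K\in C_c^\infty(-1,1)$ is a kernel with integral one and vanishing moments of orders $1,\ldots,\lceil\alpha\rceil$, and $K_h:=K(\cdot/h)/h$.

\subsection{Preliminaries}

Let $p_{u,v}$ be the density of $u+v\varepsilon$, for $|u|\leq C$ and $|v-1|\leq C\delta_m$. As $T^2/\log n\to\infty$, sub-Gaussianity gives, for each fixed $d$,
\begin{equation}\label{eq:tail}
\E\big[(1+|R|)^d\,\ind\{|R|>T-2\}\big]\leq n^{-2},
\end{equation}
and the same holds with $u+v\varepsilon$ in place of $R$.

We have $\|\rho\|_{C^s([-2T,2T])}\leq CT$, and $|(x-u)/v-x|\leq C$ on $\cX_n$. Hence $\|\log(p_{u,v}/p)\|_{C^\beta(\cX_n)}\leq CT$. It follows that $p_{u,v}/p$ and its reciprocal have $C^\beta(\cX_n)$ norm $\lesssim1$. By averaging, the same is true of $\bar p/p$, and so also of its reciprocal and its logarithm. Writing $w(x,Z):=p_{U,S}(x)/\bar p(x)$, we obtain, for bounded $F$,
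\begin{equation}\label{eq:w}
\E[F(R,Z)\mid R=x]=\E[F(x,Z)w(x,Z)],\qquad \|w(\cdot,Z)\|_{C^\beta(\cX_n)}\lesssim1.
\end{equation}

The conditional score of $R$ given $Z$ is $\rho_*:=\rho(\varepsilon)/S$. Thus $\bar\rho(R)=\E(\rho_*\mid R)$, and integration by parts gives $\vartheta=-\E[\rho_*G(R,Z)]$. We have $|\bar\rho(x)|\leq C(1+|x|)$, and $\bar\rho=\rho+\{\log(\bar p/p)\}'$ has Lipschitz constant $\lesssim1$ on $\cX_n$. Both $p$ and $\bar p$ vary by a factor $1+o(1)$ within distance $3h$ of $x_\nu$. Consequently, neighbouring $\pi_\nu$ are comparable, and
\begin{equation}\label{eq:pi}
\pi_\nu\lesssim h\,p(x_\nu)\lesssim\pi_\nu.
\end{equation}
Finally, $|\rho_*-\rho(R)|\leq C\{|U|+\delta_\sigma(1+|R|)\}$, and so
\[
|\rho_*-\bar\rho(R)|\leq C\big\{|U|+\E(|U|\mid R)+\delta_\sigma(1+|R|)\big\}.
\]
For any random variable $F$ with $|F|\leq C$, H\"older's inequality and \eqref{eq:tail} now give
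\begin{equation}\label{eq:product}
\big|\E[\{\rho_*-\bar\rho(R)\}F]\big|\lesssim\delta_m\|F\|_{k'}+n^{-1}.
\end{equation}

\subsection{A general error bound}

Call $\varphi$ \emph{admissible} if it is smooth and $\sup_x|\varphi^{(i)}(x)|\leq h^{-i}$ for $0\leq i\leq r+1$. Consider the following conditions on functions $g_0,\ldots,g_r$ and positive numbers $b,D,\tau$.
\begin{enumerate}[label=(C\arabic*)]
\item We have $|g_j(x)|\leq Ch^j(1+|x|/T)^r$ on $\R$, and $g_0$ has Lipschitz constant $\lesssim1$ on $\cX_n$. For each $\nu$ there is $c_\nu$ such that $|h^{-j}g_j-\sum_{l\leq q}c_{\nu,jl}t_\nu^l|\lesssim b$ on $I_\nu$, for all $j$.
\item For admissible $\varphi$, the difference $\E[\tilde Y\varphi(R)]-\sum_{j=0}^r\E[g_j(R)\varphi^{(j)}(R)]$ is $\lesssim D$ in absolute value. It is $\lesssim b\pi_\nu$ if $\varphi$ is supported in $I_\nu$.
\item $|\vartheta+\E[\bar\rho(R)g_0(R)]|\lesssim D$.
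\item $\|M_\nu c\|\geq\tau\pi_\nu\|c\|$ for all $\nu$ and $c$.
\end{enumerate}

\begin{lemma}\label{lem:general}
Suppose that (C1)--(C4) hold with $b\leq h^2$, $\tau\leq1$ and $b/\tau\leq n^{-c_0}$. Then, with probability tending to one uniformly,
\[
|\hat\theta-\theta|\lesssim D+n^{-1/2}+\frac h\tau\big(b+n^{-1/2}\big)+\frac1{n\tau^2}+\frac1{nh^2\tau}.
\]
\end{lemma}

\begin{proof}
We use Bernstein's inequality in the following form. Suppose that for each $\nu$ we are given a bounded number of fixed functions of an observation, each bounded by $C\ind\{R\in I_\nu\}$. With probability tending to one, their empirical means are within $C(\pi_\nu\log n/n)^{1/2}$ of their expectations, simultaneously for all $\nu$ with $n\pi_\nu\geq\log^2n$.

\emph{Step 1: the score.} Put $\omega_\nu:=h+h^{-1}(n\pi_\nu)^{-1/2}$. Since $nh^5\geq1$,
\begin{equation}\label{eq:omega}
\sum_\nu\pi_\nu\omega_\nu^2\lesssim h^2+\frac{1}{nh^3}\lesssim h^2,\qquad\text{and hence}\qquad \sum_\nu\pi_\nu\omega_\nu\lesssim h.
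\end{equation}
The ratio $-\E\chi_\nu'(R)/\E\chi_\nu(R)$ is a weighted average of $\bar\rho$ over $I_\nu$, and $\E\chi_\nu(R)\geq c_0\pi_\nu$. Bernstein's inequality therefore gives $|\hat\rho_\nu-\bar\rho(x_\nu)|\lesssim\omega_\nu$ when $n\pi_\nu\geq\log^2n$. For the other cells $\omega_\nu\geq1$, and the same bound follows from clipping. We claim that
\begin{equation}\label{eq:pilot}
|\hat\rho-\bar\rho|+\sum_{j=1}^{r}h^j|\hat\rho^{(j)}|\lesssim\omega_\nu\qquad\text{on }I_\nu.
\end{equation}
Call a cell \emph{interior} if it is contained in $[-T+1,T-1]$. On an interior cell the $\chi_{\nu'}$ sum to one, so $\hat\rho-\bar\rho(x_\nu)=\sum_{\nu'}\chi_{\nu'}\{\hat\rho_{\nu'}-\bar\rho(x_\nu)\}$, which gives \eqref{eq:pilot}. On any other cell $\omega_\nu\geq1/h$ by \eqref{eq:tail}, and \eqref{eq:pilot} follows from clipping.

\emph{Step 2: the local systems.} By (C1), $\|c_\nu\|\leq C$. Let $\hat M_\nu$ be the empirical version of $M_\nu$ on the second subsample. Put
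\[
F_\nu:=\tilde Y\Phi(t_\nu(R))-\cL_{c_\nu}\Phi(t_\nu(R)),\qquad \Delta_\nu:=\hat\E_2F_\nu-\E F_\nu,\qquad v_\nu:=\tau^{-1}(n\pi_\nu)^{-1/2}.
\]
Conditions (C1) and (C2) give $\|\E F_\nu\|\lesssim b\pi_\nu$. Call $\nu$ \emph{heavy} if $v_\nu\leq1/\log n$. For all heavy $\nu$, Bernstein's inequality gives
\[
\|\hat M_\nu-M_\nu\|+\|\Delta_\nu\|\leq C\tau\pi_\nu v_\nu\sqrt{\log n}=o(\tau\pi_\nu).
\]
So $\hat M_\nu$ is injective, and its pseudo-inverse satisfies $\|\hat M_\nu^+\|\leq2/(\tau\pi_\nu)$. The unconstrained least squares solution is $c_\nu+\hat M_\nu^+(\Delta_\nu+\E F_\nu)=c_\nu+o(1)$, which is feasible and hence equals $\hat c_\nu$.

Matrices $A,B$ of the same size and rank satisfy $\|A^+-B^+\|\leq2\|A^+\|\|B^+\|\|A-B\|$; see \cite{Wedin}. We apply this for heavy $\nu$. For the remaining $\nu$ we use $\|\hat c_\nu-c_\nu\|\lesssim1$ and $v_\nu>1/\log n$. In both cases,
\begin{equation}\label{eq:linear}
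\begin{gathered}
\big\|\hat c_\nu-c_\nu-\ind\{\nu\text{ heavy}\}M_\nu^+\Delta_\nu\big\|\lesssim b/\tau+\min(v_\nu,v_\nu^2),\\
\|\hat c_\nu-c_\nu\|\lesssim b/\tau+v_\nu.
\end{gathered}
\end{equation}

\emph{Step 3: the mean of $\Psi$.} In the rest of the proof, $\E$ is over a new observation with the first two subsamples held fixed. For functions $u=(u_0,\ldots,u_r)$, set
\[
\Lambda(u):=\E\Big[\{\hat\rho(R)-\bar\rho(R)\}u_0(R)+\sum_{j=1}^r\hat\rho^{(j)}(R)u_j(R)\Big].
\]
Integration by parts in \eqref{eq:Psi} gives $\E\Psi=\E\hat f'(X,Z)+\Lambda(\hat g)-\E[\hat\rho(R)\tilde Y]$. The function $\hat\rho/(C\log n)$ is admissible, so (C2) and (C3) give $|\E[\hat\rho(R)\tilde Y]-\Lambda(g)+\vartheta|\lesssim D$. Therefore
\[
|\E\Psi-\theta-\Lambda(\hat g-g)|\lesssim D.
\]
By (C1), \eqref{eq:tail}, \eqref{eq:omega} and \eqref{eq:pilot}, there are vectors $\lambda_\nu$, depending on the data only through the first subsample, with $\|\lambda_\nu\|\lesssim\pi_\nu\omega_\nu$ and
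\[
\Big|\Lambda(\hat g-g)-\sum_\nu\lambda_\nu^\top(\hat c_\nu-c_\nu)\Big|\lesssim bh+n^{-1}.
\]
Now substitute \eqref{eq:linear}. Given the first subsample, $\sum_{\nu\text{ heavy}}\lambda_\nu^\top M_\nu^+\Delta_\nu$ is the centred empirical mean of a function of size $\lesssim\tau^{-1}\sum_\nu\omega_\nu\ind\{R\in I_\nu\}$. Its variance is $\lesssim h^2/(n\tau^2)$ by \eqref{eq:omega}. By Chebyshev's inequality it is $\lesssim h/(\tau\sqrt n)$ with probability tending to one. The remainders in \eqref{eq:linear} contribute
\[
\sum_\nu\pi_\nu\omega_\nu\Big\{\frac b\tau+\min(v_\nu,v_\nu^2)\Big\}
\lesssim\frac{hb}\tau+\sum_\nu\Big(\frac h{n\tau^2}+\frac1{nh\tau}\Big)
\lesssim\frac{hb}\tau+\frac1{n\tau^2}+\frac1{nh^2\tau}.
\]
Here the first summand of $\omega_\nu$ was paired with $v_\nu^2$, and the second with $v_\nu$.

\emph{Step 4: the variance of $\Psi$.} Since $|\hat g_j|\lesssim h^j$ and $|\hat\rho^{(j)}|\lesssim h^{-j}$, every term of \eqref{eq:Psi} other than $\hat g_0'(R)$ is $\lesssim1$. On an interior cell $I_\nu$, the function $\hat g_0-g_0(x_\nu)$ is a sum of at most three terms, each being $\chi_{\nu'}$ times a polynomial in $t_{\nu'}$. By (C1) and \eqref{eq:linear}, these polynomials have coefficients $\lesssim h+b/\tau+v_\nu$. As $b\leq h^2$, this gives $|\hat g_0'|\lesssim1+\omega_\nu/\tau$ on $I_\nu$. On the other cells, $|\hat g_0'|\lesssim1/h\leq\omega_\nu$. Hence $\E\Psi^2\lesssim1+h^2/\tau^2$, and Chebyshev's inequality on the third subsample completes the proof.
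\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}(a)]
Take $g_0(x):=\E(\tilde Y\mid R=x)$. It is bounded, and $\|g_0\|_{C^2(\cX_n)}\lesssim1$ by \eqref{eq:w}. So (C1) holds with $b=h^2$, and the difference in (C2) is zero. Since
\[
\vartheta+\E[\bar\rho(R)g_0(R)]=-\E[\{\rho_*-\bar\rho(R)\}G(R,Z)],
\]
\eqref{eq:product} gives (C3) with $D=\delta_f\delta_m+n^{-1}$. The matrix $M_\nu$ is the Gram matrix of $(1,t_\nu)$ under the weight $\chi_\nu\bar p$, so (C4) holds with a constant $\tau$. Now apply Lemma~\ref{lem:general}.
\end{proof}

\subsection{Separating the effect from the confounding}

From now on we are in the setting of Theorem~\ref{thm:uniform}(b), where $\gamma-1+\beta=\alpha$. Let
\[
\Omega:=\{|U|\leq h^{1+\eta}\},\qquad e(x):=\pr(\Omega\mid R=x).
\]
The event $\Omega$ depends only on $Z$. By \eqref{eq:h}, Markov's inequality and \eqref{eq:w},
\begin{equation}\label{eq:bad}
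|S-1|\leq h^{1+\eta},\qquad \pr(\Omega^c)\leq h^{\gamma-1},\qquad \|1-e\|_{C^\beta(\cX_n)}\lesssim h^{\gamma-1}.
\end{equation}
When $k=\infty$, the event $\Omega^c$ is null and $e=1$.

\begin{lemma}\label{lem:expansion}
There are $g_0,\ldots,g_r$ satisfying (C1)--(C3) with $b=h^\alpha$ and $D=h^\gamma+\delta_f\delta_\sigma$.
\end{lemma}

\begin{proof}
\emph{An approximate inverse.} For functions $H(x)$ and $F(x,z)$, define
\[
\cT H(x):=\E[H(U+Sx)\mid\Omega],\qquad \bar F(x):=\E[F(U+Sx,Z)\mid\Omega].
\]
Because $\varepsilon$ is independent of $Z$,
\begin{equation}\label{eq:indep}
\E[H(R)\mid\varepsilon,\Omega]=\cT H(\varepsilon),\qquad \E[F(R,Z)\mid\varepsilon,\Omega]=\bar F(\varepsilon).
\end{equation}
Suppose that $|H^{(i)}(x)|\leq Bh^{-i}(1+|x|)^d$ for $i\leq j+1$. On $\Omega$ we have $|U+Sx-x|\leq h^{1+\eta}(1+|x|)$. The mean value theorem therefore gives, for $i\leq j$,
\[
|(\cT H-H)^{(i)}(x)|=\big|\E[S^iH^{(i)}(U+Sx)-H^{(i)}(x)\mid\Omega]\big|\leq CBh^{\eta-i}(1+|x|)^{d+1}.
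\]
Let $\cN:=\sum_{i=0}^r(I-\cT)^i$, so that $I-\cT\cN=(I-\cT)^{r+1}$. Iterating the last bound and using $\eta(r+1)\geq\alpha$, we find that
\begin{equation}\label{eq:inverse}
|(\bar F-\cT\cN\bar F)(x)|\leq Ch^\alpha(1+|x|)^{r+1}
\end{equation}
whenever $|\partial_x^iF|\leq Ch^{-i}$ for $i\leq r+1$.

To write $\cN\bar F$ explicitly, expand $\cN=\sum_{i=0}^ra_i\cT^i$, where the $a_i$ depend only on $r$. Let $Z_0,\ldots,Z_r$ be independent draws from the law of $Z$ given $\Omega$, independent of everything else. Let $A_i$ be the affine map $x\mapsto U+Sx$ determined by $Z_i$, and put $V_i(x):=A_0\circ\cdots\circ A_i(x)-x$. Each $V_i$ is affine with coefficients at most $Ch^{1+\eta}$ in absolute value, and
\begin{equation}\label{eq:explicit}
\cN\bar F(x)=\sum_{i=0}^ra_i\,\E F(x+V_i(x),Z_0).
\end{equation}

\emph{Definition of the $g_j$.} Let $G_h(\cdot,z):=G(\cdot,z)*K_h$. Then $|G_h-G|\leq Ch^\alpha$, $\|G_h(\cdot,z)\|_{C^\alpha}\leq C$, and $|\partial_x^iG_h|\leq Ch^{-i}$ for $i\leq r+1$. Define
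\begin{align*}
\tilde g_j(x)&:=\frac1{j!}\sum_{i=0}^ra_i\,\E\big[G_h(x+V_i(x),Z_0)\,V_i(x)^j\big],\\
g_j(x)&:=\tilde g_j(x)e(x)+\ind\{j=0\}\,\E[G(R,Z)\ind_{\Omega^c}\mid R=x].
\end{align*}

\emph{Condition (C1).} Since $h^\eta T\to0$, we have $|V_i(x)|\leq Ch(1+|x|/T)$. This gives the growth bound, and also $\|\tilde g_j\|_{C^\alpha(\cX_n)}\leq Ch^j$. By \eqref{eq:w} and \eqref{eq:bad}, $\|h^{-j}(g_j-\tilde g_j)\|_{C^\beta(\cX_n)}\lesssim h^{\gamma-1}$. The Lipschitz bound follows. Expanding $h^{-j}\tilde g_j$ and $h^{-j}(g_j-\tilde g_j)$ separately about $x_\nu$ gives a polynomial of degree at most $q$ with error $\lesssim h^\alpha+h^{\gamma-1+\beta}=2h^\alpha$.

\emph{Condition (C2).} For admissible $\varphi$, take $F=G_h\varphi$. A Taylor expansion of $\varphi$ in \eqref{eq:explicit} gives
\begin{equation}\label{eq:taylor}
\Big|\cN\bar F(x)-\sum_{j=0}^r\tilde g_j(x)\varphi^{(j)}(x)\Big|\leq Ch^\alpha(1+|x|)^{r+1}.
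\end{equation}
By \eqref{eq:indep}, $\E[F(R,Z)-\cN\bar F(R)\mid\Omega]=\E(\bar F-\cT\cN\bar F)(\varepsilon)$. Combining this with \eqref{eq:inverse}, \eqref{eq:taylor} and the bound on $G_h-G$, we obtain
\[
\Big|\E[\tilde Y\varphi(R)\ind_\Omega]-\sum_{j=0}^r\E[\tilde g_j(R)\varphi^{(j)}(R)\ind_\Omega]\Big|\leq Ch^\alpha.
\]
By the definition of the $g_j$, the left-hand side is the absolute difference in (C2). If $\varphi$ is supported in $I_\nu$, then the left-hand sides of \eqref{eq:inverse} and \eqref{eq:taylor} vanish for $|x-x_\nu|>2h$. The bound then improves to $\lesssim h^\alpha\pi_\nu$ by \eqref{eq:pi}.

\emph{Condition (C3).} Put $H_0:=G(R,Z)-\tilde g_0(R)$, which is bounded. We have $g_0(R)=\tilde g_0(R)+\E(H_0\ind_{\Omega^c}\mid R)$, and therefore
\[
-\vartheta-\E[\bar\rho(R)g_0(R)]
=\E[\rho(\varepsilon)H_0\ind_\Omega]+\E[(S^{-1}-1)\rho(\varepsilon)H_0\ind_\Omega]+\E[\{\rho_*-\bar\rho(R)\}H_0\ind_{\Omega^c}].
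\]
Since $\tilde g_0=\cN\bar G_h$, the first term is $O(h^\alpha)$ by \eqref{eq:indep} and \eqref{eq:inverse}. By \eqref{eq:product}, \eqref{eq:bad} and \eqref{eq:h}, the third is
\[
\lesssim\delta_mh^{(\gamma-1)/k'}+n^{-1}\lesssim h^\gamma.
\]
By \eqref{eq:tail}, the second is $\lesssim\delta_\sigma\E|H_0|+n^{-1}$. We have $\E|G(R,Z)|\leq C\delta_f$, so it remains to bound $\E|\tilde g_0(R)|$. Given $Z,Z_0,\ldots,Z_r$, the variable $R+V_i(R)$ has a density of the form $p_{u,v}$. On $\cX_n$ this density is $\lesssim$ that of $A_0(\varepsilon)$ given $Z_0$. Hence
\[
\E|G(R+V_i(R),Z_0)|\lesssim\E\big[|G(R,Z)|\mid\Omega\big]+n^{-1}\lesssim\delta_f+n^{-1},
\]
and $\E|\tilde g_0(R)|\lesssim\delta_f+h^\alpha$. This proves (C3).
\end{proof}

The next lemma shows that the roughness of $p$ at scale $h$ survives the errors of the fits.

\begin{lemma}\label{lem:singular}
Condition (C4) holds with $\tau=h^{\beta+2\eta}$.
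\end{lemma}

\begin{proof}
Let $\|c\|=1$. By \eqref{eq:bad}, $\|1/e-1\|_{C^\beta(\cX_n)}\lesssim h^{\gamma-1}$. So there is a polynomial $Q$ of degree at most $q$ such that $|1/e-Q\circ t_\nu|\lesssim h^\alpha$ on $I_\nu$ and the coefficients of $Q-1$ are uniformly $o(1)$. Put $H:=Q\,\cL_c\Phi$. Since $M_\nu c=\E[\cL_c\Phi(t_\nu(R))\ind_\Omega/e(R)]$, we have
\[
\big\|M_\nu c-\E[H(t_\nu(R))\ind_\Omega]\big\|\lesssim h^\alpha\pi_\nu.
\]
With $t=t_\nu(\varepsilon)$, we can write $t_\nu(R)=t+V(t)$, where $V(t):=\{U+(S-1)(x_\nu+ht)\}/h$. On $\Omega$, the function $V$ is affine with coefficients $\lesssim h^\eta$. Expand $H(t+V(t))$ to order $r$. The remainder is $\lesssim h^\alpha$ and vanishes for $|t|>2$. Averaging the main term over $Z$ gives
\[
\sum_{i=0}^r\frac{\E[V(t)^i\mid\Omega]}{i!}\,H^{(i)}(t)=\cL_{\tilde c}\Phi(t),
\]
where, by the Leibniz rule, $\tilde c$ has order at most $2r$ and degree at most $2q+r\leq3r$. Moreover $\|\tilde c-c\|=o(1)$ uniformly, because the coefficients of $Q-1$ and of $V$ are $o(1)$. Using \eqref{eq:pi} for the remainder, we conclude that
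\[
\Big\|M_\nu c-\pr(\Omega)\,h\int\cL_{\tilde c}\Phi(t)\,p(x_\nu+ht)\,dt\Big\|\lesssim h^\alpha\pi_\nu.
\]
As $|x_\nu|\leq T\leq\log(1/h)$, we may apply \eqref{eq:rough}. Together with \eqref{eq:pi}, it gives
\[
\|M_\nu c\|\geq\big(C^{-1}e^{-CT}h^{\beta+\eta}-Ce^{CT}h^\alpha\big)\pi_\nu.
\]
Since $\beta+2\eta<\alpha$ and $h\leq n^{-c_0}$, this is at least $h^{\beta+2\eta}\pi_\nu$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}(b)]
By Lemmas~\ref{lem:expansion} and \ref{lem:singular}, Lemma~\ref{lem:general} applies with $b=h^\alpha$ and $\tau=h^{s+1+2\eta}\leq h^2$. From \eqref{eq:h} we have $n^{-1/2}\leq h^\alpha$ and $n^{-1}\leq h^{\alpha+s+2}$. Hence
\[
\frac h\tau\big(b+n^{-1/2}\big)\leq2h^{\gamma-2\eta},\qquad \frac1{nh^2\tau}\leq\frac1{n\tau^2}\leq h^{\gamma-4\eta}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Throughout, $\hat m=\hat f=0$, $\hat\sigma=1$ and $Y\in\{-1,1\}$. The law of $(X,Y)$ is then determined by the law of $X$ and by $\E(Y\mid X)$. Constants may depend on $p$.

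\subsection{An auxiliary lemma}

\begin{lemma}\label{lem:hide}
Consider two configurations in $\cM_n(p)$, with the fits above, Euclidean $Z$, and effects $\theta_0\neq\theta_1$. Suppose that their laws for $(X_i,Y_i)_{i\leq n}$ are within $1/4$ in total variation. Then every estimator has error at least $|\theta_1-\theta_0|/2$ with probability at least $1/3$, under some configuration in $\cM_n(p)$ with $Z$ uniform on $[0,1]$.
\end{lemma}

\begin{proof}
By writing $Z$ as a measurable function of a uniform variable, we may take $Z$ uniform in both configurations. For $\Theta\in[0,1]^N$, compose $m$, $\sigma$ and $f(x,\cdot)$ with the map
\[
z\mapsto Nz+\Theta_{\lceil Nz\rceil}\pmod 1.
\]
This map preserves the uniform law, so it preserves both the effect and membership of $\cM_n(p)$. Now draw $\Theta$ uniformly. With probability at least $1-n^2/N$, the indices $\lceil NZ_i\rceil$ are distinct. Given any such $Z_1,\ldots,Z_n$, the transformed values are independent and uniform, so the pairs $(X_i,Y_i)$ have their original marginal law. The two mixtures over $\Theta$ are therefore within $1/4+n^2/N$ in total variation, which is less than $1/3$ for large $N$. The error probabilities of any test between them sum to more than $2/3$. Apply this to the test that chooses the value nearer to $\hat\theta$.
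\end{proof}

\subsection{The constructions}

It suffices to obtain a constant multiple of each of
\[
n^{-1/2},\qquad \delta_f\delta_\sigma,\qquad \min(\delta_f\delta_m,\delta_m^\gamma),\qquad \min(\delta_f\delta_m,n^{-\gamma/(2\alpha)}),\qquad \min(\delta_f\delta_m,\delta_m^k)
\]
as a separation in Lemma~\ref{lem:hide}, where the last is needed only for $k<\infty$. If $\alpha<s+1$, then $\underline r_n$ is the same as for $\alpha=s+1$, and the $C^\alpha$ norm is bounded by a multiple of the $C^{s+1}$ norm. So we may assume that $\gamma=\alpha-s$. Below, $c>0$ is a sufficiently small constant, and $\lambda_0\in C_c^\infty(\R)$ satisfies $\E\lambda_0'(\varepsilon)\neq0$.

\emph{The parametric term.} Suppose first that $\delta_f\geq n^{-1/2}$. Take $X=\varepsilon$, and compare $f=0$ with $f=cn^{-1/2}\lambda_0(x)$. The Kullback--Leibler divergence between the samples is $O(c^2)$, and the effects differ by a multiple of $n^{-1/2}$.

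If $\delta_f<n^{-1/2}$, the fit $\hat f=0$ makes $\theta$ too small for this term, so in this one case the last sentence of Theorem~\ref{thm:lower} must be narrowed: we use a non-zero $\hat f$ and vary the law of $Z$. Take $X=\varepsilon$ and $f=\hat f=cz\lambda_0(x)$, with $Z$ Bernoulli of mean $1/2$ or $1/2+cn^{-1/2}$. The divergence between the full samples is $O(c^2)$, and the effects differ by a multiple of $n^{-1/2}$. The two-point testing argument then applies directly.

\emph{The scale term.} Assume that $\delta_\sigma>0$. Let $Z=(u,v)$ be uniform on the square $|u|\leq\delta_\sigma$, $|v-1|\leq\delta_\sigma$, and let $X=u+v\varepsilon$. Let $\omega$ be a probability density on this square, obtained by rescaling a fixed density in $C_c^\infty((-1,1)^2)$. With $\mathsf D:=(u-x)\partial_u+v\partial_v$, set
\[
f(x,u,v):=4c\,\delta_f\delta_\sigma^3\,\lambda_0(x)\,(\mathsf D\omega+\omega).
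\]
The first derivatives of $\omega$ are $O(\delta_\sigma^{-3})$, so $\|f(\cdot,u,v)\|_{C^\alpha}\leq Cc\delta_f$ and the configuration lies in $\cM_n(p)$.

The density $p_{u,v}(x)=v^{-1}p((x-u)/v)$ is homogeneous of degree $-1$ in $(u-x,v)$, so $\mathsf Dp_{u,v}=-p_{u,v}$. Integration by parts gives, for each $x$,
\[
\iint p_{u,v}(x)(\mathsf D\omega+\omega)\,du\,dv=\iint\omega\,\{-\mathsf Dp_{u,v}(x)-2p_{u,v}(x)+p_{u,v}(x)\}\,du\,dv=0.
\]
Thus $\E(Y\mid X)=0$, and $(X,Y)$ has the same law as under $f=0$. The same identity removes the term in $\lambda_0'$ from $\E f'(X,Z)$. What remains is
\[
\theta=-c\,\delta_f\delta_\sigma\iint\partial_u\omega\;\E\lambda_0(u+v\varepsilon)\,du\,dv
=c\,\delta_f\delta_\sigma\{\E\lambda_0'(\varepsilon)+o(1)\}.
\]

\emph{The location terms.} Let $V$ have an even density $\mu\in C_c^\infty(-1,1)$, and put $\tilde\mu(v):=-\int_{-\infty}^vy\mu(y)\,dy$. Then $\tilde\mu\in C_c^\infty(-1,1)$ and $\int\tilde\mu=\E V^2$. For $t\in(0,1]$, write $\mu_t:=\mu(\cdot/t)/t$, and similarly $\tilde\mu_t$. As $\rho$ is Lipschitz and not constant, there is $\lambda\in C_c^\infty(\R)$ with $\E[\lambda(\varepsilon)\rho'(\varepsilon)]\neq0$. Integration by parts gives
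\begin{equation}\label{eq:Ht}
\lambda(x)\,\E(V\mid\varepsilon+tV=x)=tH_t(x),\qquad H_t:=-\lambda\,\frac{p'*\tilde\mu_t}{p*\mu_t}.
\end{equation}
Both $p$ and $p'$ are locally $C^s$. On an interval containing the support of $\lambda$, the two convolutions therefore have $C^s$ norm $O(1)$ and $C^\alpha$ norm $O(t^{s-\alpha})$, and the denominator is bounded below. For bounded functions with denominator bounded below, the H\"older norm of a quotient is at most a multiple of the sum of the two H\"older norms. Hence, for $t,h\in(0,1]$,
\begin{equation}\label{eq:Hbounds}
\begin{gathered}
\|H_t\|_{C^s}\leq C,\qquad \|H_t\|_{C^\alpha}\leq Ct^{-\gamma},\\
\|H_t*K_h\|_{C^\alpha}\leq Ch^{-\gamma},\qquad \sup_x|H_t*K_h-H_t|\leq Ch^s.
\end{gathered}
\end{equation}
Also, $H_t\to-\E(V^2)\lambda\rho$ uniformly as $t\to0$.

Let $Z=(B,V)$, where $B$ is Bernoulli with mean $\pi$ and independent of $V$, and let $X=tBV+\varepsilon$. For $A>0$, compare
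\[
f_1(x,Z):=ABV\lambda(x)\qquad\text{with}\qquad f_0(x,Z):=AtBH(x),
\]
where $H$ is either $H_t$ or $H_t*K_h$. As $t\to0$, and in the second case also $h\to0$,
\begin{align*}
\theta_1&=A\pi\,\E[V\lambda'(\varepsilon+tV)]=A\pi t\,\big\{\E(V^2)\,\E\lambda''(\varepsilon)+o(1)\big\},\\
\theta_0&=-A\pi t\,\E[\rho(\varepsilon)H(\varepsilon+tV)]=A\pi t\,\big\{\E(V^2)\,\E[\lambda(\varepsilon)\rho^2(\varepsilon)]+o(1)\big\}.
\end{align*}
Since $\E\lambda''(\varepsilon)=\E[\lambda(\varepsilon)\{\rho'(\varepsilon)+\rho^2(\varepsilon)\}]$, the separation $|\theta_1-\theta_0|$ is at least a constant multiple of $A\pi t$ once $t$ and $h$ are below some $t_0\in(0,1]$. Furthermore,
\[
\|U\|_k\leq t\pi^{1/k},\qquad \|f_i(X,Z)\|_{k'}\leq CA\pi^{1/k'},\qquad \|f_1(\cdot,Z)\|_{C^\alpha}\leq CA.
\]
By these bounds and \eqref{eq:Hbounds}, each of the following choices gives two configurations in $\cM_n(p)$.
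\begin{enumerate}
\item Take $\pi=1$, $t=\delta_m$, $H=H_t$ and $A=c\min(\delta_f,\delta_m^{\gamma-1})$. The laws of $(X,Y)$ coincide by \eqref{eq:Ht}, and $A\pi t=c\min(\delta_f\delta_m,\delta_m^\gamma)$.
\item Take $\pi=1$, $t=\delta_m$, $h=n^{-1/(2\alpha)}$, $H=H_t*K_h$ and $A=c\min(\delta_f,h^\gamma/\delta_m)$. The two versions of $\E(Y\mid X)$ lie in $[-1/2,1/2]$ and differ by at most $CAth^s\leq Ccn^{-1/2}$. So the Kullback--Leibler divergence between the laws of $(X_i,Y_i)_{i\leq n}$ is $O(c^2)$. Here $A\pi t=c\min(\delta_f\delta_m,n^{-\gamma/(2\alpha)})$.
\item For $k<\infty$, take $\pi=\delta_m^k$, $t=t_0$, $H=H_t$ and $A=c\min(1,\delta_f\pi^{-1/k'})$. The laws of $(X,Y)$ coincide by \eqref{eq:Ht}, applied conditionally on $B=1$. Here $A\pi t=ct_0\min(\delta_m^k,\delta_f\delta_m)$.
\end{enumerate}
Lemma~\ref{lem:hide}, with Pinsker's inequality where a divergence was bounded, completes the proof. \qed

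\end{document}
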